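\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcO}{\mathcal{O}}

\title{The $k$-Nearest-Neighbor Flow of Formation-Controlled Dimensionality Reduction Approximates Arbitrary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formation-controlled dimensionality reduction computes an embedding in $\R^d$ by letting each point adjust its distances to its neighbors. This neighbor flow has a convergence theorem for symmetric neighbor sets, but the method is also run with $k$-nearest neighbors, which are not symmetric. We show that the theorem does not extend to them, even for data that already lie in $\R^d$. Fix $d\ge2$ and $k\ge d+1$. Every $C^1$ vector field on a ball of any dimension, vanishing at the center and pointing inward on the boundary, describes the long-time behavior of the flow near the exact embedding of some such data set, up to a change of time scale and an arbitrarily small $C^1$ error. Periodic and chaotic attractors follow. We then consider $n$ random points on a $d$-manifold, and an initial guess given by a map that is isometric to first order at a point of positive, continuous density, plus nonzero Gaussian noise of size $O(n^{-1/d})$. With probability exponentially close to one, the neighbor flow does not converge.

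\smallskip
\noindent\textbf{Keywords.} Dimensionality reduction, Directed formation control, Nearest neighbor graph, Realization of vector fields
\end{abstract}

\tableofcontents

\section{Introduction}
Dimensionality reduction seeks a few coordinates that retain the geometry of a high dimensional data set. When the data are sampled from a manifold, only short distances can be measured reliably. Many nonlinear methods therefore connect each point to a small set of neighbors and try to preserve the distances along these connections~\cite{vdM}.

The usual choice is the set of the $k$ nearest points. This relation is not symmetric, since a point in a sparse region may select a point in a dense region without being selected in return. Symmetrization is often treated as a detail of implementation.

Jeong, Jung and Lee~\cite{JJL} compute the embedding by a dynamical system borrowed from formation control. They prove convergence of the part of the system that controls neighbor points, assuming that the neighbor sets are symmetric and the neighbor graph is connected. They test both a symmetrized method, sDRFC, and a method with plain $k$-nearest neighbors, kDRFC, with similar results. It is natural to expect that their theorem extends to $k$-nearest neighbors, at least when an exact embedding exists and the initial guess is close to it.

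In this paper, we show that it does not, and that essentially any behavior can replace convergence. For each target dimension $d\ge2$ and each $k\ge d+1$, the neighbor flow of a suitable data set in $\R^d$ reproduces a prescribed inward pointing vector field on a ball, with a zero at the center, up to a time scale and a small $C^1$ error (Theorem~\ref{thm:main}). The neighbor graph is connected, and all weights equal one. The only thing we design is the position of the data.

The examples persist when the distances are perturbed, so they occur inside large random samples. For fixed $k\ge d+1$, and for an initial guess that is locally nearly isometric up to Gaussian noise of at most the order of the sample spacing, a positive fraction of the points oscillates forever with high probability (Theorem~\ref{thm:random}). This applies to the neighbor flow on the Swiss roll with $k=20$, started arbitrarily close to the correct unrolling.

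Section 2 recalls the model and related work. Section 3 describes the construction, and Section 4 analyzes it. Section 5 derives the consequences for oscillations and for sampled data, and Section 6 concludes.

\section{Related Models}
Let $d_{ij}=d_{ji}>0$ be the distances between data points $\bx_1,\dots,\bx_n$, and let $\mcN_i$ be the neighbor set of $i$. The \emph{neighbor flow} of~\cite{JJL} moves $\by_1,\dots,\by_n\in\R^d$ by
\begin{equation}\label{flow}
\frac{d\by_i}{dt}=\sum_{j\in\mcN_i}e_{ij}\,\frac{\by_i-\by_j}{\|\by_i-\by_j\|},
\qquad e_{ij}=d_{ij}-\|\by_i-\by_j\|.
\end{equation}
The full model adds a repulsion from a set $\mathcal R_i$ of remote points,
\begin{equation}\label{remote}
\lambda_t\sum_{j\in\mathcal R_i}\big(\tilde d_{ij}-\|\by_i-\by_j\|\big)_+\frac{\by_i-\by_j}{\|\by_i-\by_j\|},
\end{equation}
where $\tilde d_{ij}$ is a lower bound for, or an approximation of, the geodesic distance.

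For symmetric neighbor sets, \eqref{flow} is a gradient flow. By the \L ojasiewicz inequality, a solution on a connected graph that stays away from collisions has three properties: the positions converge, the velocities tend to zero, and the errors $e_{ij}$, $j\in\mcN_i$, converge~\cite[Theorem 4.9]{JJL}. From now on, $\mcN_i$ consists of the $k$ indices $j\ne i$ with the smallest $d_{ij}$, with no tie for the last place. The \emph{neighbor graph} joins $i$ and $j$ if $j\in\mcN_i$ or $i\in\mcN_j$.

Laws such as \eqref{flow} are standard in formation control, usually with squared distances in the error~\cite{KBF,OPA}, and the loss of symmetry is known to cause difficulties. Belabbas~\cite{Bel} found obstructions to the global stabilization of directed formations. Mou et al.~\cite{Mou} showed that mismatched target distances can put a formation into rigid circular motion. Theran, Zelazo and Sidman~\cite{TZS} gave a sufficient condition for local stability under directed sensing. They also found numerically a directed wheel whose nodes approach a limit cycle while its edge lengths converge. The local stability theory is developed further in~\cite{TZDS}. In the moving formations of~\cite{Mou,TZS} the edge lengths still settle, and in all these works the graph is chosen independently of the geometry. We know of no earlier realization of arbitrary dynamics by a directed distance-based law of this kind, even on a freely chosen graph.

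Two classical ideas motivate our approach. The first is Kempe's use of linkages to compute functions; see~\cite{KM}. That theory concerns the configurations in which all errors vanish, and these are equilibria of \eqref{flow}. The second is the realization of vector fields on invariant manifolds, used by Pol\'a\v cik~\cite{Pol} for parabolic equations and by Kozlov and Vakulenko~\cite{KV} for Lotka--Volterra systems. We also pass through quadratic systems. Our task is to produce them from the geometry of a nearest neighbor graph.

\section{Proposed Construction}
Fix $d\ge2$ and $k\ge d+1$. We construct a configuration whose slow motion will follow a given quadratic field on $\R^N$, $N\ge2$, of the form
\begin{equation}\label{quad}
P_i(Z)=\ell_i(Z)+Z_i\,\ell_i'(Z),\qquad i=1,\dots,N,
\end{equation}
where $\ell_i,\ell_i'$ are arbitrary linear forms. Put
\begin{equation}\label{forms}
c_0=\frac1{1.2}+\frac1{1.3},\qquad \ell_i^+=\ell_i,\qquad \ell_i^-=-\ell_i-\ell_i'/c_0 .
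\end{equation}
The variable $Z_i$ will be the displacement of a chain of points along its own line. Other chains compute $\ell_i^\pm(Z)$ and pull sideways on the two ends of this chain. A sideways pull moves the chain only through the small angle at which it acts, and this gives the product in \eqref{quad}.

\paragraph{Pinned systems.}
We first allow immobile points, which will be removed in the proof of Theorem~\ref{thm:main}. A \emph{pinned system} consists of finitely many \emph{free points} $\bp_a\in\R^d$, each with a radius $r_a$ and with $d-1$ \emph{pins} $\bp_a+r_a\nu_{a,l}$, where $\nu_{a,1},\dots,\nu_{a,d-1}$ are unit vectors. Let $B_a$ be the closed ball of radius $r_a$ about $\bp_a$. We require:
\begin{itemize}
\item[(G)] $B_a$ contains at most two other free points, none on its boundary, and it contains no pin of another free point.
\end{itemize}
We say that $a$ \emph{sees} the other free points in $B_a$. If there are $n_a$ of them, its pins receive the multiplicities
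\[
w_{a,1}=k-d+2-n_a\ge1,\qquad w_{a,l}=1\quad(l\ge2).
\]
Each free point moves by \eqref{flow}. Its $k$ neighbors are the points it sees and its own pins, counted with multiplicity. The target distances are those of the given configuration, and the pins do not move.

All our free points lie in the plane of the first two coordinates, as does $\nu_a:=\nu_{a,1}$. The vectors $\nu_{a,2},\dots,\nu_{a,d-1}$ are the remaining coordinate vectors. It therefore suffices to describe a planar picture.

\paragraph{Wires and contacts.}
A \emph{wire} is a sequence of free points on a horizontal or vertical segment, with consecutive gaps in $[1,1.01]$. We fix a unit vector $\be$ along each wire. Some ends of wires are called \emph{heads}. Heads have radius $1.3$, and all other free points have radius $1.1$. Unless specified below, $\nu_a$ is either of the unit normals of the wire.

Wires interact only at \emph{contacts}. In suitable orthonormal coordinates at a contact, one wire, the \emph{base}, has $\be=(1,0)$ and has a point at the origin. The other wire, the \emph{stem}, lies on the positive second axis and ends at $(0,1.2)$. Points of the base within distance $10$ of the origin have $\nu_a=(0,-1)$, except that the point at the origin has
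\[
\nu_a=(\sin\theta,-\cos\theta),\qquad |\theta|\le0.1 .
\]
We call $\theta$ the \emph{tilt}. There are two kinds of contacts.
\begin{itemize}
\item At a \emph{passive contact}, the end of the stem is a head, and the origin is an interior point of the base.
\item At an \emph{active contact}, the origin is an end of the base and is a head, while the end of the stem is not a head.
\end{itemize}
Every head belongs to a contact. Different contacts are at least $50$ apart. Points of different wires are more than $3$ apart, unless both are within distance $10$ of a contact between these wires.

\paragraph{The circuit.}
Take a connected circuit with inputs $Z_1,\dots,Z_N$ and outputs $\ell_1^+(Z),\ell_1^-(Z),\dots,\ell_N^+(Z),\ell_N^-(Z)$, obtained by making $2N$ copies of each input and forming the $2N$ sums. Its nodes are \emph{splitters}, which duplicate a signal, and \emph{combiners}, which form a linear combination of two signals. Draw it in a box, with the inputs in order at the bottom, the outputs in order at the top, and all arcs running upward.

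Crossings are removed by the standard crossover, as in~\cite{McC}. To exchange adjacent signals $\alpha$ and $\beta$, split both, add the two inner copies, split the sum, and subtract the outer copies to obtain $(\alpha+\beta)-\alpha$ on the left and $(\alpha+\beta)-\beta$ on the right. The drawing is now planar and still runs upward.

Above the box, feed the outputs $\ell_i^\pm$ into a new \emph{state node} $i$. Lead an arc from this node around the right side of the box to the input $Z_i$. These $N$ arcs can be nested, so the drawing remains planar. Every directed cycle passes through a state node.

\paragraph{The layout.}
Replace each node by a short horizontal segment. Replace each arc by an axis-parallel path with at least two corners. The path leaves its initial segment upward from an interior point, and reaches its terminal segment from below at an endpoint. By planarity, the paths can be chosen disjoint and without other intersections with the node segments. The segments of the state nodes are called \emph{active}. All other segments, including those of the paths, are called \emph{passive}.

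Where two segments meet, they are perpendicular, and one sends the signal to the other. If the receiver is passive, prolong the sender slightly, if necessary, so that the meeting point is interior to it. Enlarge the whole picture by a large factor. At each meeting point, shorten the receiver by $1.2$ if it is passive, and otherwise shorten the sender by $1.2$. This produces a passive or an active contact, respectively. Finally, mark the ends of the segments and the origins of the contacts. Consecutive marks are at least $100$ apart, so the stretch between them can be divided into equal steps of length in $[1,1.01]$.

We obtain a system of wires with the required separation. Each passive wire has one or two heads, at passive contacts. The $i$-th active wire $W_i$ has two heads at active contacts, labelled $+$ and $-$ according to the output they receive. We give these contacts the tilts $\delta$ and $0$, respectively, where $\delta\in[0,0.1]$ is a parameter. On each path we select one corner, whose tilt is chosen in Lemma~\ref{lem:tilts}. All other passive contacts have tilt $0.1$.

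\section{Mathematical Properties of the Construction}
We first check that the distances produce the intended interactions.

\begin{lem}\label{lem:G}
Condition \emph{(G)} holds for all tilts in $[-0.1,0.1]$. Each free point sees exactly the adjacent points of its wire and, if it is a head, the point at distance $1.2$ across its contact.
\end{lem}

\begin{proof}
Nonadjacent points of a wire are at least $2$ apart. At a contact, the origin and the end of the stem are $1.2$ apart, and any other pair from the two wires is at least $\sqrt{1+1.2^2}>1.3$ apart. This proves the claims about free points.

An untilted pin is at distance at least $\sqrt{1+1.1^2}>1.3$ from the other points of its wire. A pin outside the plane has the same lower bound on its distance from all other free points. For a tilted pin and a point $(x,0)$ of its wire with $|x|\ge1$, the squared distance is at least
\[
r_a^2+x^2-0.2\,r_a|x|\ge0.9\,(r_a^2+x^2)>1.3^2 .
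\]
It remains to compare the two wires at a contact. The planar pins of the nearby base points are more than $2$ away from the stem. The planar pins of the stem are at least $1.2$ away from the line of the base, and at least $\sqrt{1.1^2+1.2^2}>1.3$ away from the origin. The origin is the only nearby point of the base whose radius can exceed $1.1$.
\end{proof}

Let $\bv_a$ be the displacement of the free point $a$, and write the pinned system as $\dot\bv=F(\bv,\delta)$. The map $F$ is smooth near $(0,0)$, and $F(0,\delta)=0$. Its Taylor expansion is
\[
F(\bv,\delta)=L\bv+F_2(\bv,\delta)+\cdots,
\]
where $F_2$ is homogeneous of degree two in $(\bv,\delta)$. Suppose the rest position of $a$ relative to a neighbor is $l\bn$ with $\|\bn\|=1$. Let $\bs$ be the relative displacement, and let $\bs^\perp$ be its component orthogonal to $\bn$. The force on $a$ is
\begin{equation}\label{force}
-(\bn\cdot\bs)\,\bn-\frac{\|\bs^\perp\|^2}{2l}\,\bn-\frac{\bn\cdot\bs}{l}\,\bs^\perp+O(\|\bs\|^3).
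\end{equation}

For a point $a$ on a wire with direction $\be$, put $\xi_a=\be\cdot\bv_a$. At $\delta=0$, let $\bt_a$ be the vector orthogonal to all $\nu_{a,l}$ with $\be\cdot\bt_a=1$. Thus $\bt_a=(1,\tan\theta)$ at the origin of a passive contact, and $\bt_a=\be$ elsewhere. Define $z=(z_1,\dots,z_N)$ by
\[
z_i(\bv)=\frac1{T_i}\sum_{a\in W_i}\bt_a\cdot\bv_a,\qquad T_i=\sum_{a\in W_i}\|\bt_a\|^2 .
\]
The numbers $T_i$ do not depend on the tilts of the selected corners.

\begin{lem}\label{lem:linear}
We have $zL=0$, and $z:\ker L\to\R^N$ has an inverse $E$. All eigenvalues of $A:=L|_{\ker z}$ are negative. For $\bv=EZ$ and $a\in W_i$, we have $\bv_a=Z_i\bt_a$, apart from an additional component along $\nu_a$ when $a$ is a head.
\end{lem}

\begin{proof}
Divide the coordinates of $\bv$ into three groups. The third group consists of the components along $\nu_a$ at the heads of the active wires. The first consists of the other coordinates of the active wires. The second consists of the coordinates of the passive wires, ordered so that senders precede receivers. Such an order exists because every cycle of the circuit contains a state node.

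At $\delta=0$, the edge across an active contact is parallel to $\nu_a$ and orthogonal to the active wire. By \eqref{force}, the equations of the first group involve no other group. A coordinate of the third group occurs only in its own equation, with coefficient $-(1+w_{a,1})$. Hence $L$ is block triangular.

The diagonal block of a passive wire is minus the Hessian of
\[
\frac12\sum_{\{a,a'\}\ \mathrm{adjacent}}(\xi_a-\xi_{a'})^2
+\frac12\sum_{a,l}w_{a,l}(\nu_{a,l}\cdot\bv_a)^2
+\frac12\sum_{a\ \mathrm{head}}\xi_a^2 .
\]
This form is positive definite, since the wire has a head and $\be,\nu_{a,1},\dots,\nu_{a,d-1}$ is a basis for each $a$. The block of $W_i$ in the first group is given by the same form without the last sum. It is symmetric and negative semidefinite, and its kernel is spanned by $(\bt_a)_{a\in W_i}$.

It follows that $zL=0$, that zero has algebraic multiplicity $N$, and that the other eigenvalues are negative. Each kernel vector of the first group extends uniquely to a kernel vector of $L$, because the later blocks are invertible. This gives $E$ and the invariant splitting $\ker L\oplus\ker z$.
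\end{proof}

For $\bv=EZ$, let $\beta_i^\pm(Z)$ be the second component, in the coordinates of the contact, of the displacement of the end of the stem at the $\pm$ contact of $W_i$.

\begin{lem}\label{lem:tilts}
If $\bv\in\ker L$, then $\bv_a=\xi_a\bt_a$ on all passive wires. For all sufficiently small real $\tau_1,\dots,\tau_N$, the selected tilts can be chosen so that $\beta_i^\pm=\tau_i\ell_i^\pm$ for every $i$.
\end{lem}

\begin{proof}
At a point of a passive wire, all linearized forces other than those of the pins are parallel to $\be$. By linear independence, each pin force vanishes at equilibrium. Thus $\bv_a=\xi_a\bt_a$, and the forces along the wire balance by themselves.

Call the \emph{input} of a head the $\be$-component of the displacement of the point $a'$ that it sees across its contact. The input equals $\pm\xi_{a'}\tan\theta$, with a sign fixed by the orientations. On a wire with one head, the balance of forces says that $\xi$ is constant and equal to the input. On a wire with points $1,\dots,s$ and two heads, it says that $2\xi_j=\xi_{j-1}+\xi_{j+1}$, where $\xi_0$ and $\xi_{s+1}$ are the inputs. Each $\xi_j$ is then a combination of the two inputs with positive coefficients that do not depend on the tilts.

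Consequently, a path multiplies its signal by a fixed nonzero constant times $\tan\theta$, where $\theta$ is its selected tilt. This factor can be any sufficiently small real number, and choosing it changes no earlier value of $\xi$.

We now proceed along the circuit. We claim that at the points where paths leave a node, $\xi$ can be made a nonzero multiple of the intended signal. At a state node $\xi=Z_i$. At a splitter, any nonzero factor on the incoming path will do. At a combiner, we choose the two incoming factors to give a small nonzero multiple of the intended combination. Finally, the factors on the $2N$ output paths give $\beta_i^\pm=\tau_i\ell_i^\pm$.
\end{proof}

\begin{prop}\label{prop:quad}
The selected tilts can be chosen so that, for some $\kappa_0>0$,
\[
z\big(F_2(EZ,1)\big)=\kappa_0P(Z),\qquad Z\in\R^N.
\]
If $DP(0)$ is invertible, then at $\delta=0$ the map from $\bv$ to the lengths of all edges, including the edges to pins, has an injective derivative at $\bv=0$.
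\end{prop}

\begin{proof}
Let $\bv=EZ$. We sum the scalar products of $\bt_a$ with the second order forces on $a\in W_i$.

For an edge within $W_i$, we have $\bn\cdot\bs=0$. By \eqref{force}, the second order forces at its two ends are opposite multiples of $\be$. They cancel in the sum because $\be\cdot\bt_a=1$. For a pin other than the planar pin of a head, we have $\bn\cdot\bs=0$ and $\bn\cdot\bt_a=0$, so there is no contribution.

Consider a head, in the coordinates of its contact. Its planar pin has multiplicity $w=k-d$. Its displacement is $(Z_i,\chi)$, and by Lemma~\ref{lem:tilts} the end of the stem has displacement $(0,\beta)$, where $\beta=\beta_i^\pm(Z)$. The equation $L\bv=0$ gives
\[
\beta-\chi=w\chi,\qquad\text{that is,}\qquad w\chi=\frac{w}{1+w}\,\beta .
\]
By \eqref{force}, the edge across the contact contributes $-w\chi Z_i/1.2$, and the planar pin contributes $-w\chi Z_i/1.3$. A tilt $\theta$ changes the linear pin force $-w(\nu_a\cdot\bv_a)\nu_a$, whose first component becomes $w\chi\theta+O(\theta^2\|\bv\|)$. The total second order contribution of the head is therefore
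\[
\frac{w}{1+w}\,\beta\,(\theta-c_0Z_i).
\]
Adding the two heads, we obtain
\[
z_i\big(F_2(EZ,\delta)\big)=\frac{w}{(1+w)T_i}\Big(\delta\beta_i^+(Z)-c_0Z_i\big(\beta_i^+(Z)+\beta_i^-(Z)\big)\Big).
\]
Apply Lemma~\ref{lem:tilts} with $\tau_i=\kappa_0(1+w)T_i/w$ and small $\kappa_0>0$. The first claim follows from \eqref{forms}.

If $\bv$ changes no edge length to first order, then $L\bv=0$, so $\bv=EZ$. The planar pins of the heads give $\chi=0$, and hence $\beta_i^+(Z)=0$ for all $i$. This means $DP(0)Z=0$, which proves the second claim.
\end{proof}

We will replace each pin by a tiny \emph{cluster} of $k+1$ data points, whose nearest neighbors are each other. Fix a configuration $\bc^0$ of $k+1$ points that affinely span $\R^d$ and have distinct first coordinates. The next lemma is a form of the usual local stability of rigid undirected formations; compare~\cite{KBF}.

\begin{lem}\label{lem:cluster}
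There is $\gamma_0>0$, depending only on $\bc^0$, with the following property. Let $\bc^*$ be a similar copy of $\bc^0$, and let $\varepsilon'>0$. If the symmetric target distances are sufficiently close to those of $\bc^*$, and $\bc(0)$ is sufficiently close to $\bc^*$, then the solution of \eqref{flow} on the complete graph has a limit $\bc^\infty$, and
\[
\|\bc(t)-\bc^*\|\le\varepsilon',\qquad \|\bc(t)-\bc^\infty\|\le\varepsilon'e^{-\gamma_0t},\qquad t\ge0 .
\]
\end{lem}

\begin{proof}
Applying a similarity to the positions and the target distances maps solutions to solutions without changing time. So we may take $\bc^*=\bc^0$. The system is the gradient flow of $\phi=\frac12\sum_{i<j}e_{ij}^2$. For the exact distances, the Hessian at $\bc^0$ is positive semidefinite. Its kernel consists of the infinitesimal rigid motions, since a complete framework that spans $\R^d$ is infinitesimally rigid.

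Use local coordinates consisting of a rigid motion and a point of a slice transverse to the orbit of $\bc^0$. The function $\phi$ depends only on the point of the slice. For all nearby distances it is uniformly convex there, and its minimizer depends continuously on the distances. Thus, on a fixed neighborhood of $\bc^0$,
\[
2\gamma_0(\phi-\phi_{\min})\le\|\nabla\phi\|^2\le C(\phi-\phi_{\min}).
\]
While the solution stays in this neighborhood, it follows that $\|\dot\bc\|^2\le C(\phi(\bc(0))-\phi_{\min})e^{-2\gamma_0t}$. The initial factor can be made arbitrarily small, and integration proves the lemma.
\end{proof}

We also use the center manifold theorem in the following form. It results from the global $C^1$ version~\cite{Van} after multiplying $f$ and $g$ by a cutoff function. The $C^1$ norm denotes the larger of the suprema of a map and of its derivative.

\begin{lem}[Center manifold]\label{lem:cm}
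Let all eigenvalues of a matrix $A$ have negative real part, and fix $R>0$ and the dimension of the variable $x$. There is $\eta_0>0$ such that the following holds. If $f$ and $g$ have $C^1$ norm at most $\eta_0$ on $\{\|x\|\le2R,\ \|\zeta\|\le2\}$, then the vector field
\[
\dot x=f(x,\zeta),\qquad\dot\zeta=A\zeta+g(x,\zeta)
\]
is tangent to a graph $\zeta=H(x)$, $\|x\|\le R$, with $\|H\|_{C^1}\le1$.
\end{lem}

Let $B$ be the closed unit ball of $\R^m$, and let $X$ be a $C^1$ vector field on $B$. Suppose an affine map $\pi:\R^{nd}\to\R^m$ and a number $\kappa>0$ are given. An \emph{$\varepsilon$-copy} of $X$ is a $C^1$ map $\Gamma:B\to\R^{nd}$ with $\pi\circ\Gamma=\mathrm{id}$ that sends the solutions of
\[
\dot q=\kappa\tilde X(q)
\]
to solutions of \eqref{flow}, for some field $\tilde X$ with $\|\tilde X-X\|_{C^1(B)}<\varepsilon$.

\begin{thm}\label{thm:main}
Let $d\ge2$, $k\ge d+1$ and $\varepsilon>0$. Let $X$ be a $C^1$ vector field on $B\subset\R^m$ with $X(0)=0$ and $X(q)\cdot q<0$ for $\|q\|=1$. Then there exist a data set $\bx=(\bx_1,\dots,\bx_n)$ in $\R^d$ with connected neighbor graph, numbers $\kappa,r>0$, an affine map $\pi$ with $\pi(\bx)=0$, and an open neighborhood $\mcO$ of $\bx$ with $\pi(\mcO)\supset\{\|q\|<1-\varepsilon\}$, such that the following holds.

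Let $d_{ij}=\|\bx_i-\bx_j\|$, or more generally let $d_{ij}=d_{ji}$ differ from these distances by less than $r$. Let $\by$ solve \eqref{flow} with $\by(0)\in\mcO$. Then:
\begin{enumerate}[(i)]
\item The solution exists for all $t\ge0$, and $\big|\|\by_i(t)-\by_j(t)\|-d_{ij}\big|\le\varepsilon d_{ij}$ for all $i\ne j$.
\item There is a solution $\hat\by$ lying on an $\varepsilon$-copy of $X$, which may depend on $\by(0)$, such that for $t\ge0$,
\[
\|\by(t)-\hat\by(t)\|=O(e^{-\kappa t}),\qquad \|\pi(\by(t))-\pi(\hat\by(t))\|\le\varepsilon e^{-\kappa t}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Decreasing $\varepsilon$, we assume that $\varepsilon<1$ and $X(q)\cdot q<-\varepsilon$ for $\|q\|=1$. Choose a polynomial field $X_0$ with $X_0(0)=0$ and $\|X_0-X\|_{C^1(B)}<\varepsilon/2$. We will choose parameters $\eta,s,\mu,\delta,\rho,\varepsilon'$ in this order, each small in terms of the preceding ones.

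\emph{Step 1: a quadratic system.}
The field $X_0$ is a finite sum of terms $\alpha(b\cdot q)^j$ with $\alpha,b\in\R^m$ and $j\ge1$. Let $S(x)=x/(1-x)$. As in~\cite{LLPS}, we obtain powers from difference quotients:
\[
x^j=\lim_{s\to0}\frac1{j!\,s^j}\sum_{i=0}^j(-1)^{j-i}\binom ji S(isx),
\]
in $C^1$ on bounded intervals. Hence there are an integer $J$ independent of $s$, and vectors $\alpha_j,b_j\in\R^m$ depending on $s$, such that $b_j\to0$ and
\[
X_1(q):=\sum_{j=1}^J\alpha_jS(b_j\cdot q)\longrightarrow X_0(q)\qquad(s\to0)
\]
in $C^1$ on bounded sets. Fix $\eta\le\varepsilon/16$ such that $2\eta$ is at most the constant of Lemma~\ref{lem:cm} for the matrix $-I_J$, $x\in\R^m$ and $R=1$.

For $Z=(q,h)\in\R^m\times\R^J$, let $P$ be the field
\begin{equation}\label{network}
q'=\mu\sum_{j}\alpha_jh_j,\qquad h_j'=b_j\cdot q-h_j+h_j\,(b_j\cdot q).
\end{equation}
It has the form \eqref{quad}, and $h_j'=-(1-b_j\cdot q)\big(h_j-S(b_j\cdot q)\big)$.

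\emph{Step 2: three time scales.}
Take the pinned system of Proposition~\ref{prop:quad} for this $P$. Give $\ker z$ an inner product for which $\langle A\zeta,\zeta\rangle\le-\gamma\|\zeta\|^2$ with $\gamma>0$. Substituting $\bv=\delta EZ+\delta^{3/2}\zeta$, $\zeta\in\ker z$, into the Taylor expansion of $F$ gives
\[
\dot Z=\delta\kappa_0\big(P(Z)+O(\delta^{1/2})\big),\qquad\dot\zeta=A\zeta+O(\delta^{1/2}),
\]
with errors measured in $C^1$ on bounded sets. Next put $h_j=S(b_j\cdot q)+\mu^{1/2}u_j$, $\kappa_1=\delta\kappa_0$ and $\kappa=\mu\kappa_1$. On $D=\{\|q\|,\|u\|,\|\zeta\|\le6\}$ the system becomes
\begin{equation}\label{normal}
\dot q=\kappa\big(X_0(q)+f_1\big),\qquad\dot u=\kappa_1(-u+f_2),\qquad\dot\zeta=A\zeta+f_3,
\end{equation}
where $f_3=O(\delta^{1/2})$ and
\begin{align*}
f_1&=X_1-X_0+\mu^{1/2}\sum_j\alpha_ju_j+O(\delta^{1/2}),\\
f_{2,j}&=(b_j\cdot q)u_j-\mu^{1/2}S'(b_j\cdot q)\,b_j\cdot\sum_i\alpha_ih_i+O(\delta^{1/2}).
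\end{align*}
Choosing $s$, then $\mu$, then $\delta$, we obtain
\begin{equation}\label{small}
\|f_1\|_{C^1(D)}<\eta,\qquad\|f_2\|_{C^1(D)}<\eta,\qquad\|f_3\|_{C^1(D)}<\delta^{1/4}.
\end{equation}
With $M=\|X\|_{C^1}+1$, we also require $1/(2\mu)\ge M+1$ and $\kappa_1\le\min(\gamma/4,\gamma_0)$. The coordinate $q$ is an affine function of the positions of the free points. This function is $\pi$.

\emph{Step 3: removing the pins.}
Consider a pin of $a$ with direction $\nu$ and multiplicity $w$. Translate $\bc^0$ so that exactly $w$ of its first coordinates are negative and the others are positive. Rotate the first axis to $\nu$, scale by $\rho$, and move the origin to the pin. For small $\rho$, exactly $w$ points of this cluster lie in the interior of $B_a$, and the others lie outside $B_a$. By (G), the cluster misses all other balls $B_{a'}$, and different clusters have different limits as $\rho\to0$.

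Let $\bx$ consist of the free points and all the clusters. Each $B_a$ contains exactly $k$ data points besides its center, so these are the neighbors of $a$. The neighbors of a cluster point are the other $k$ points of its cluster. There is no tie for the last place, so the neighbor sets are unchanged for small $r$. The neighbor graph is connected, because the circuit is connected and every cluster contains a neighbor of a free point.

Write $\bc$ for the positions of all cluster points and $\bc^*$ for their positions in $\bx$. The forces on the free points depend smoothly on $\bc$ and on the target distances. They equal the forces of the pinned system when each cluster is collapsed to its pin and the distances are those of that system. Therefore, if $\rho$, $r$ and $\|\bc-\bc^*\|$ are small, the free points still satisfy \eqref{normal} and \eqref{small}, with $\bc$ as a smooth parameter in $f_1,f_2,f_3$.

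Define $\mcO$ by $\|q\|<1-\varepsilon$, $\|u\|<1$, $\|\zeta\|<1$ and $\|\bc-\bc^*\|<r$. By Lemma~\ref{lem:cluster}, we can take $r$ so small that $\|\bc(t)-\bc^*\|\le\varepsilon'$ and $\|\bc(t)-\bc^\infty\|\le\varepsilon'e^{-\kappa_1t}$.

By \eqref{small}, the field \eqref{normal} points strictly inward on each face of $\{\|q\|,\|u\|,\|\zeta\|\le1\}$. The solution thus remains in this set, and $\bv=O(\delta)$ for all time. Points that are not in a common cluster have distances bounded below independently of the small parameters $\delta$ and $\rho$. Within a cluster, distances change by $O(\varepsilon')$, and $\varepsilon'$ is chosen after $\rho$. This proves (i).

\emph{Step 4: the copy.}
Freeze the clusters at their equilibrium $\bc^\infty$. For small $\delta$, Lemma~\ref{lem:cm} applies to \eqref{normal} with $x=(q,u)$ and $R=3$. It gives a graph $\zeta=H_1(q,u)$. On this graph, in the time $\kappa_1t$, the system is
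\[
q'=\mu(X_0+f_1),\qquad u'=-u+f_2,
\]
and the restrictions of $f_1,f_2$ have $C^1$ norm at most $2\eta$. For small $\mu$, the lemma applies again and gives a graph $u=H_2(q)$ over $B$.

Let $\Gamma(q)$ be the configuration with coordinates $\big(q,H_2(q),H_1(q,H_2(q))\big)$ and clusters at $\bc^\infty$. Put $\tilde X=X_0+f_1\circ\Gamma$. Since $\|f_1\circ\Gamma\|_{C^1}\le2\eta$, the map $\Gamma$ is an $\varepsilon$-copy of $X$.

\emph{Step 5: attraction.}
Along the given solution, put $\omega_1=\zeta-H_1(q,u)$ and $\omega_2=u-H_2(q)$. Both have norm at most $2$ initially. Subtracting the tangency identity for $H_1$ from \eqref{normal}, we find for small $\delta$ and $\varepsilon'$ that
\[
\frac d{dt}\|\omega_1\|\le-\frac\gamma2\|\omega_1\|+C\|\bc-\bc^\infty\|\le-2\kappa_1\|\omega_1\|+\kappa_1e^{-\kappa_1t}.
\]
Hence $\|\omega_1\|\le2e^{-\kappa_1t}$. For $i=1,2$, let $\Delta_i=f_i(\by)-f_i(\Gamma(q))$. For small $\varepsilon'$, \eqref{small} gives
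\[
\|\Delta_i\|\le\eta\big(\|\omega_1\|+2\|\omega_2\|+e^{-\kappa_1t}\big)\le\eta\big(2\|\omega_2\|+3e^{-\kappa_1t}\big).
\]
The tangency identity for $H_2$ gives $\dot\omega_2=\kappa_1(-\omega_2+\Delta_2-\mu DH_2\,\Delta_1)$. Since $\eta\le1/16$,
\[
\frac d{dt}\|\omega_2\|\le\kappa_1\Big(-\frac34\|\omega_2\|+\frac12e^{-\kappa_1t}\Big),
\]
and so $\|\omega_2\|\le2e^{-\kappa_1t/2}$. In the time $\tau=\kappa t$, we conclude that
\[
\Big\|\frac{dq}{d\tau}-\tilde X(q)\Big\|=\|\Delta_1\|\le7\eta\,e^{-(M+1)\tau}.
\]

Extend $\tilde X$ to an $M$-Lipschitz field on $\R^m$ by composing it with the projection onto $B$, and let $\varphi$ be its flow. For $T\ge\tau$, the curve $T\mapsto\varphi_{\tau-T}(q(T))$ has speed at most $7\eta\,e^{M(T-\tau)}e^{-(M+1)T}$. Its limit $\hat q(\tau)$ as $T\to\infty$ is therefore an orbit of $\varphi$, and $\|\hat q(\tau)-q(\tau)\|\le7\eta e^{-\tau}$. In particular $\hat q(0)\in B$, and $\hat q$ stays in $B$ because $\tilde X$ points inward. The solution $\hat\by(t)=\Gamma(\hat q(\kappa t))$ satisfies (ii).
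\end{proof}

By (i), the remote term \eqref{remote} vanishes along these solutions whenever $\tilde d_{ij}\le(1-\varepsilon)d_{ij}$ for all remote pairs. With such lower bounds, Theorem~\ref{thm:main} also holds for the full model, for any remote sets and any $\lambda_t$.

\section{Oscillations and Sampled Data}
We first show that all three conclusions of the convergence theorem can fail for almost every initial guess near an exact embedding.

\begin{cor}\label{cor:periodic}
Let $d\ge2$ and $k\ge d+1$. There exist a data set $\bx$ in $\R^d$ with connected neighbor graph, an open neighborhood $\mcO$ of $\bx$, and $r>0$ with the following property. For any symmetric distances within less than $r$ of those of $\bx$, and for almost every $\by(0)\in\mcO$, the solution of \eqref{flow} is global and bounded, and its limit set is a nonconstant periodic orbit. Some error $e_{ij}$ with $j\in\mcN_i$ is not constant on this orbit.
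\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the planar field
\[
X(q)=(1-2\|q\|^2)\,q+(-q_2,q_1).
\]
Its only zero is the origin, with eigenvalues $1\pm\mathrm i$. For small $\varepsilon$, each $\tilde X$ also has a unique zero, which is a hyperbolic source. By the Poincar\'e--Bendixson theorem, the limit set of every other orbit in $B$ is a nonconstant periodic orbit. Thus each solution from $\mcO$ either has such a limit set, or converges to an equilibrium of \eqref{flow} whose Jacobian has an eigenvalue with positive real part.

The second alternative has measure zero, by the argument of~\cite{PP}. Apply the center-stable manifold theorem~\cite[Theorem III.7]{Shub} to the time-one map. Each such equilibrium has a neighborhood in which the points whose forward orbits never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. A convergent solution lies on one of the submanifolds at some integer time, and the time maps are local diffeomorphisms.

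For the last assertion, note that $DX_1(0)=\sum_j\alpha_jb_j^{T}$ is close to $DX(0)$ and hence invertible. By \eqref{network}, $DP(0)$ is invertible. By Proposition~\ref{prop:quad}, the derivative of the edge lengths with respect to $\bv$ is uniformly close to a fixed injective matrix on a small ball about $\bv=0$, once $\delta,\rho,\varepsilon'$ are small. For fixed clusters, the edge lengths therefore determine $\bv$ in this ball. On the periodic orbit the clusters are fixed, while $\bv=O(\delta)$ is not constant. So some edge length is not constant.
\end{proof}

\begin{cor}\label{cor:chaos}
Let $d\ge2$ and $k\ge d+1$, and let a smooth Anosov flow on a closed manifold $\Sigma$ be given. There is a data set in $\R^d$, with exact distances and connected neighbor graph, for which every solution from some nonempty open set approaches a compact invariant set on which \eqref{flow} is orbit equivalent to this flow.
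\end{cor}

\begin{proof}
Embed $\Sigma$ in $\{0<\|q\|<1/2\}\subset\R^m$ for large $m$. Extend its vector field to a field $X$ as in Theorem~\ref{thm:main}, with strong contraction in the normal directions. Normally attracting manifolds persist under $C^1$ perturbations~\cite{Fen}, and Anosov flows are structurally stable~\cite{KH}. Hence, for small $\varepsilon$, every $\tilde X$ has an invariant manifold that carries an orbit equivalent flow and attracts a fixed neighborhood of $\Sigma$. Apply Theorem~\ref{thm:main}(ii) to the initial guesses with $\pi(\by(0))$ close to $\Sigma$.
\end{proof}

We turn to sampled data. Rare local patterns are a familiar tool in the study of random nearest neighbor graphs~\cite{BBSW}. They are useful here because a group of points that contains the neighbors of all its members moves independently of the remaining points. We call such a group \emph{closed}.

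\begin{thm}\label{thm:random}
Fix $d\ge2$, $k\ge d+1$ and $C_0>0$. Let $\mcM$ be a smooth $d$-dimensional submanifold embedded in a Euclidean space, and let $\psi:\mcM\to\R^d$ be a $C^1$ map whose differential at a point $o$ is an isometry. Let $\bx_1,\dots,\bx_n$ be independent samples from a density that is continuous and positive at $o$. Let $d_{ij}$ be their geodesic distances, or their Euclidean distances. Take
\[
\by_i(0)=\psi(\bx_i)+\sigma_n\mathbf g_i,\qquad0<\sigma_n\le C_0n^{-1/d},
\]
where the $\mathbf g_i$ are standard Gaussian vectors, independent of each other and of the data.

Then there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$ there are at least $cn$ disjoint closed groups with the following property: under \eqref{flow}, the group moves for all $t\ge0$, and its limit set is a periodic orbit on which some neighbor distance is not constant. In particular, \eqref{flow} then has no convergent solution with this initial guess.
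\end{thm}

\begin{proof}
Let $\bx^*=(\bx_1^*,\dots,\bx_{n_0}^*)$, $\mcO$ and $r$ be given by Corollary~\ref{cor:periodic}. By scaling, assume that $\|\bx_j^*\|\le1/20$. Decrease $r$ so that $r<1/20$, the balls $B(\bx_j^*,r)$ are disjoint, and their product lies in $\mcO$.

Choose a neighborhood $V$ of $o$ on which $\psi$ is a chart, the density is bounded above and below by positive constants, and the ratio of the distance between two points to the distance between their images lies in $[1-r,1+r]$. Fix a closed cube $Q\subset\psi(V)$, and divide it into $\lfloor n^{1/d}\rfloor^d$ equal cells. Their side $l$ is of order $n^{-1/d}$.

Call a cell with center $p$ \emph{good} if it contains exactly $n_0$ of the points $\psi(\bx_i)$ with $\bx_i\in V$, one in each ball $p+lB(\bx_j^*,r/4)$, and if $\sigma_n\|\mathbf g_i\|<rl/2$ for these $n_0$ indices. For constants $c_1,c_2,C_1>0$ and large $n$, each cell is good with probability at least
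\[
n(n-1)\cdots(n-n_0+1)\,(c_1/n)^{n_0}(1-C_1/n)^{n}\ge c_2 .
\]
Changing one pair $(\bx_i,\mathbf g_i)$ changes the number of good cells by at most $2$. By McDiarmid's inequality~\cite{McD}, there are at least $cn$ good cells with probability at least $1-e^{-cn}$.

The samples of a good cell are within distance $0.2\,l$ of each other and at least $0.4\,l$ from all other samples in $V$. Their distance from $\mcM\setminus V$ is bounded below independently of $n$. Since $n_0>k$, they form a closed group. After translation by $-p$ and scaling by $1/l$, their target distances differ from those of $\bx^*$ by at most $r/2+r/8<r$, and their initial guess lies in $\mcO$. Given the data, the initial guess has a density. It therefore almost surely avoids the null sets of Corollary~\ref{cor:periodic} for all these groups.
\end{proof}

For the Swiss roll, $\psi$ can be the exact unrolling, and $\sigma_n$ can be arbitrarily small. On any manifold, $\psi$ can be the orthogonal projection onto the tangent space at $o$. We finish by noting that restrictions on both $d$ and $k$ are necessary.

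\begin{prop}
If $d=1$ and $d_{ij}=|x_i-x_j|$ for distinct real numbers $x_i$, then every solution of \eqref{flow} with $\max_i|y_i(0)-x_i|<\frac12\min_{i\ne j}d_{ij}$ converges. If $k=1$, then every global solution converges, in any dimension.
\end{prop}

\begin{proof}
Let $d=1$. While the order of the points is preserved, $v_i=y_i-x_i$ satisfies $\dot v_i=\sum_{j\in\mcN_i}(v_j-v_i)$. This equation generates the semigroup of a finite continuous-time Markov chain. It does not increase $\max_i|v_i|$, so the order is preserved, and it converges as $t\to\infty$.

Let $k=1$. Since there are no ties, following nearest neighbors decreases the distance until a mutual pair is reached. For such a pair $\dot e_{ij}=-2e_{ij}$, so both velocities are integrable. If $\mcN_i=\{j\}$, then $\|\dot\by_i\|=|e_{ij}|$ and $|\dot e_{ij}+e_{ij}|\le\|\dot\by_j\|$. Thus integrability passes from $\dot\by_j$ to $\dot\by_i$, and induction completes the proof.
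\end{proof}

\section{Conclusion}
The symmetry assumption in the convergence theorem of~\cite{JJL} cannot be replaced by the geometry of nearest neighbors. For $d\ge2$ and $k\ge d+1$, the neighbor flow approximates arbitrary finite dimensional dynamics near an exact embedding. Under the assumptions of Theorem~\ref{thm:random}, nonconvergence is the typical outcome for large samples.

The oscillations we construct are small and slow, and we have not estimated the sample size at which they appear. They do not contradict the experiments in~\cite{JJL}, which use a discrete scheme, a finite stopping tolerance, and a remote term with shortest-path distances. That remote term is not covered here. We also leave open the range $2\le k\le d$, and whether the same realization is possible on strongly connected nearest neighbor digraphs, where closed clusters are not available.

\begin{thebibliography}{99}

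\bibitem{BBSW}
P.~Balister, B.~Bollob\'as, A.~Sarkar, and M.~Walters.
Connectivity of random $k$-nearest-neighbour graphs.
\emph{Adv. in Appl. Probab.}, 37:1--24, 2005.

\bibitem{Bel}
M.-A.~Belabbas.
Singularities and global stability of decentralized formations in the plane.
arXiv:1112.0253, 2011.

\bibitem{Fen}
N.~Fenichel.
Persistence and smoothness of invariant manifolds for flows.
\emph{Indiana Univ. Math. J.}, 21:193--226, 1971.

\bibitem{JJL}
T.~Jeong, Y.~M.~Jung, and E.~Lee.
Formation-controlled dimensionality reduction.
arXiv:2404.06808, 2024.

\bibitem{KM}
M.~Kapovich and J.~J.~Millson.
Universality theorems for configuration spaces of planar linkages.
\emph{Topology}, 41:1051--1107, 2002.

\bibitem{KH}
A.~Katok and B.~Hasselblatt.
\emph{Introduction to the Modern Theory of Dynamical Systems}.
Cambridge University Press, 1995.

\bibitem{KV}
V.~Kozlov and S.~Vakulenko.
On chaos in Lotka--Volterra systems: an analytical approach.
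\emph{Nonlinearity}, 26:2299--2314, 2013.

\bibitem{KBF}
L.~Krick, M.~E.~Broucke, and B.~A.~Francis.
Stabilisation of infinitesimally rigid formations of multi-robot networks.
\emph{Internat. J. Control}, 82:423--439, 2009.

\bibitem{LLPS}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem{McC}
W.~F.~McColl.
Planar crossovers.
\emph{IEEE Trans. Comput.}, C-30:223--225, 1981.

\bibitem{McD}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Mou}
S.~Mou, M.-A.~Belabbas, A.~S.~Morse, Z.~Sun, and B.~D.~O.~Anderson.
Undirected rigid formations are problematic.
\emph{IEEE Trans. Automat. Control}, 61:2821--2836, 2016.

\bibitem{OPA}
K.-K.~Oh, M.-C.~Park, and H.-S.~Ahn.
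A survey of multi-agent formation control.
\emph{Automatica}, 53:424--440, 2015.

\bibitem{PP}
I.~Panageas and G.~Piliouras.
Gradient descent only converges to minimizers: non-isolated critical points and invariant regions.
In \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem{Pol}
P.~Pol\'a\v cik.
High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations.
\emph{J. Differential Equations}, 119:24--53, 1995.

\bibitem{Shub}
M.~Shub.
\emph{Global Stability of Dynamical Systems}.
Springer, 1987.

\bibitem{TZDS}
L.~Theran, D.~Zelazo, S.~Dewar, and B.~Schulze.
Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing.
arXiv:2609.13423, 2026.

\bibitem{TZS}
L.~Theran, D.~Zelazo, and J.~Sidman.
A geometric view of formation control with application to directed sensing.
arXiv:2512.06195, 2025.

\bibitem{vdM}
L.~van der Maaten, E.~Postma, and J.~van den Herik.
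Dimensionality reduction: a comparative review.
Technical Report TiCC-TR 2009-005, Tilburg University, 2009.

\bibitem{Van}
A.~Vanderbauwhede.
Centre manifolds, normal forms and elementary bifurcations.
In \emph{Dynamics Reported}, volume~2, pages 89--169. Wiley, 1989.

\end{thebibliography}

\end{document}
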